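# The Price of Updating Inverse Probability Weighted Estimators When the Missingness Mechanism Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updatable estimators store summaries of a stream of $N$ records and aim to match an oracle that stores everything. We determine how far this is possible when the missingness mechanism changes between batches. The target is the mean of a bounded response, the covariate law is known, and each propensity function is revealed with its batch. Our lower bounds cover every estimator that carries $m$ bits between batches.

For logistic propensities with $p$ Gaussian covariates, fixed batch proportions and a fixed nonsingular Gram matrix of coefficients, we find the exact limiting minimax variance when $p^D\log N\ll m\ll\min(p^{D+1},N)$. It exceeds the oracle variance for every integer $D$.

For arbitrary propensities in $[\varepsilon,1]$ and a covariate uniform on $N$ points, we study the minimax ratio of the risk to the oracle variance. With fixed batch proportions and $\log N\ll m\ll N$, it converges to the value of a scalar allocation game. Its supremum over batch schedules is $(1+o(1))/\{\varepsilon\log^2(1/\varepsilon)\}$ as $\varepsilon\to0$. With $\rho N$ bits and records arriving singly, the ratio is $\min\{\rho^{-1/2},(\rho\varepsilon)^{-1/4},\varepsilon^{-1}\}$, up to logarithms of this quantity.

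***Keywords:*** Streaming data sets; Missing response; Inverse probability weighting; Oracle property; Memory lower bound.

## 1 Introduction

Online updating replaces historical records by summary statistics. Its central promise is the oracle property: the updated estimator has the same asymptotic variance as the estimator computed from all records. Schifano et al. (2016) and Luo & Song (2020) developed such procedures for estimating equations and generalized linear models (GLMs).

Zhang, Lin & Wang (2023) brought this program to missing responses. Their updatable inverse probability weighting (UIPW) estimator stores derivatives of past estimating functions, so that old records can be approximately reweighted when the fitted propensity changes. Their heterogeneous extension lets nuisance parameters of the outcome vary, but keeps one propensity function for the whole stream.

In many streams the propensity function itself changes, because a survey protocol, sampling design or logging policy is revised. The efficient weight is then the inverse of the *pooled* propensity. This is the balance heuristic of Veach & Guibas (1995), whose efficiency is studied by Kallus, Saito & Uehara (2021) and Li & Simchi-Levi (2026). Li & Owen (2023) show that pooling dominates every linear combination of single-batch estimators.

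The pooled weight of a record depends on batches that have not yet arrived. Existing methods either revisit old records, as in Cornuet et al. (2012), or fix weights on arrival, as in the stick-breaking weights of Hadad et al. (2021) and their covariate-dependent version in Zhan et al. (2021). These works leave open whether some other small summary recovers the pooled variance, and what must be lost if none does.

Memory and communication lower bounds are known for other problems. Examples include distributed estimation (Braverman et al., 2016; Barnes, Han & Özgür, 2020), distribution testing (Diakonikolas et al., 2019), one-pass nonparametric estimation (Quan & Lin, 2022) and high-dimensional testing (Pensia et al., 2026). The oracle property concerns the leading constant of the risk, so we need a bound that preserves that constant.

Our contributions, for a bounded mean with known covariate law and revealed propensities, are as follows.

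(a) For a fixed number of batches and $m=o(N)$, every $m$-bit estimator obeys the information inequality of an estimator that keeps $O(m)$ weighted sums, chosen without knowledge of later batches (Theorem 1).

(b) For logistic propensities and Gaussian covariates, under conditions C1–C2 below, we find the exact minimax variance between consecutive powers of the dimension. No memory that is polynomial in the dimension and sublinear in $N$ gives the oracle property (Theorem 2).

(c) For arbitrary propensities bounded below by $\varepsilon$ on $N$ covariate values and fixed batch proportions, one running sum is asymptotically as good as any sublinear memory. We find the exact variance inflation (Theorem 3). For linear memory and records arriving singly, we find it up to logarithmic factors (Theorem 4).

Section 2 gives the framework and the logistic result. Section 3 treats arbitrary propensities, and Section 4 concludes. All proofs are in the Appendix.

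## 2 Updatable estimation under a changing propensity function

### 2.1 Methodology

Batch $\boldsymbol d_j$, for $j=1,\ldots,K$, contains $n_j=t_jN$ records $(X,\delta,\delta Y)$. All records are independent, and $(X,Y)$ has the same law in every batch. The law $Q$ of $X$ is known. The conditional law of $Y$ is arbitrary subject to $|Y|\le1$. In batch $j$,
$$P(\delta=1\mid X,Y)=\pi_j(X)>0 .$$
We call $\omega=(\pi_1,\ldots,\pi_K)$ the design. The target is $\psi=EY$.

An **$m$-bit updatable estimator** has the form
$$M_j=U_j(M_{j-1},\boldsymbol d_j,\pi_1,\ldots,\pi_j)\in\{0,1\}^m\quad(j<K),\qquad T=U_K(M_{K-1},\boldsymbol d_K,\omega),$$
with $M_0$ fixed. The maps may be randomized, may depend on $Q$ and all batch sizes, and may use unlimited workspace within a batch. Past propensity functions remain available at no charge. The risk is
$$R(T,\omega)=\sup_{P_{Y|X}}N\,E(T-\psi)^2 .$$

Write $Ef=\int f\,dQ$ and $\langle f,g\rangle_j=E[\pi_jfg]$, with norm $\|\cdot\|_j$. Call weight functions $w=(w_1,\ldots,w_K)$ *valid* if $\sum_jt_j\pi_jw_j=1$ almost surely. For valid weights,
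$$T_w=\frac1N\sum_{j=1}^K\sum_{i\in\boldsymbol d_j}\delta_iw_j(X_i)Y_i$$
is unbiased, and $R(T_w,\omega)\le V(w):=\sum_jt_j\|w_j\|_j^2$.

Let $\bar\pi=\sum_jt_j\pi_j$. Expanding the square shows that valid weights satisfy
$$V(w)=V^*(\omega)+\sum_jt_j\|w_j-1/\bar\pi\|_j^2,\qquad V^*(\omega)=E[1/\bar\pi].\tag{1}$$
The oracle uses $w_j=1/\bar\pi$, and $V^*$ is the oracle variance.

A natural updating scheme has two steps.

*Step 1.* When batch $j<K$ arrives, choose a finite-dimensional space $\mathcal S_j$ using $\pi_1,\ldots,\pi_j$. Store $\sum_{i\in\boldsymbol d_j}\delta_if(X_i)Y_i$ for $f$ in a basis of $\mathcal S_j$.

*Step 2.* At the last batch, choose valid weights with $w_j\in\mathcal S_j$ for $j<K$. Compute $T_w$ from the stored sums and $\boldsymbol d_K$.

**Remark 1.** In a working GLM with canonical link and bounded regressors $z(X)$, the coefficient solves $E[z(X)\{Y-b'(z(X)^\top\beta)\}]=0$. Since $Q$ is known, the data enter only through the bounded means $E[z(X)Y]$, and our upper bounds apply to these coordinatewise. The lower bounds already hold for the mean of a binary response. They also hold for procedures that must estimate the propensities. We impose no model on $E(Y\mid X)$, which is the setting where weighting is needed (Robins & Ritov, 1997).

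### 2.2 Theoretical properties

The first theorem says that every updatable estimator, however nonlinear, obeys the information inequality of such a two-step scheme. Let $P_{\mathcal S_j}$ denote orthogonal projection for $\langle\cdot,\cdot\rangle_j$.

**Theorem 1.** For every $K$, $B\ge1$ and $\eta>0$ there is $C=C(K,B,\eta)$ with the following property. Let $1\le m\le N/C$ and let $T$ be an $m$-bit updatable estimator. For $j<K$ there are subspaces $\mathcal S_j$ of dimension at most $Cm$, depending on the design only through $\pi_1,\ldots,\pi_j$, such that
$$R(T,\omega)\ \ge\ 2Eh-\sum_{j<K}t_j\|P_{\mathcal S_j}h\|_j^2-t_K\|h\|_K^2-\eta\tag{2}$$
for every design $\omega$ and every function $h$ with $|h|\le B$.

The proof is in Appendix A.2. The direction $h$ may depend on the whole design, whereas $\mathcal S_j$ cannot.

We now consider the logistic model with batch-specific coefficients, under the following conditions.

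C1. The number $K\ge2$ and the proportions $t_j>0$ are fixed as $N\to\infty$.

C2. $X\sim N(0,I_p)$ with $p\to\infty$, and $\pi_j(x)=1/(1+e^{-\alpha_j^\top x})$. The class $\Omega$ consists of all designs with $(\alpha_i^\top\alpha_j)_{i,j}=\Gamma$, for a fixed positive definite matrix $\Gamma$.

Thus the size of the drift is fixed, but its direction is not known in advance. Apply Gram–Schmidt to $\alpha_1,\ldots,\alpha_K$ to get $u_1,\ldots,u_K$, and put $\xi_j=u_j^\top X$. Then $\xi\sim N(0,I_K)$, and $\pi_j$ is a function of $\xi_1,\ldots,\xi_j$ determined by $\Gamma$. In particular, $V^*$ is constant on $\Omega$.

Let $\mathcal H_{j,D}$ consist of the functions of finite $\|\cdot\|_j$ norm that are polynomials of degree at most $D$ in $\xi_{j+1},\ldots,\xi_K$, with coefficients arbitrary functions of $\xi_1,\ldots,\xi_j$. Define
$$V_D=\min\{V(w):\ w\text{ valid},\ w_j\in\mathcal H_{j,D}\text{ for all }j\}.$$
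This number does not depend on $p$ or $N$. Let $\lambda>0$ be the distance from $\alpha_K$ to the span of the earlier coefficient vectors.

**Theorem 2.** Assume C1–C2 and fix an integer $D\ge0$.

(a) If $m=o(\min\{p^{D+1},N\})$, every sequence of $m$-bit updatable estimators satisfies $\liminf\sup_{\omega\in\Omega}R(T,\omega)\ge V_D$.

(b) If $p^D\le N$, an updatable estimator with $O(p^D\log N)$ bits satisfies $\sup_{\omega\in\Omega}R(T,\omega)\le V_D+o(1)$.

(c) $V_D$ decreases to $V^*$ as $D\to\infty$. For some $c>0$ depending only on $\Gamma$ and the $t_j$,
$$V_D-V^*\ \ge\ c\exp(-4\pi\sqrt D/\lambda)\qquad\text{for all }D.$$

The proof is in Appendix A.3.

**Remark 2.** The limiting minimax risk equals $V_D$ throughout the range $p^D\log N\ll m\ll\min(p^{D+1},N)$. Storing derivative arrays of any fixed order, as UIPW does, therefore cannot give the oracle property here with $o(N)$ bits, even for two batches. By (c), coming within $\eta$ of $V^*$ with $o(N)$ bits requires a memory exponent of order at least $\log^2(1/\eta)$.

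## 3 Extension to arbitrary propensity functions

We next ask how large the loss can be when only overlap is assumed.

C3. $Q$ is uniform on $N$ points. The class $\Omega_\varepsilon$ consists of all designs with $\varepsilon\le\pi_j\le1$, where $\varepsilon\in(0,1)$ is fixed.

Under C3 a covariate value occupies only about $\log_2N$ bits, so the loss does not come from unlimited precision in $X$. Put $\kappa=1/\varepsilon$ and define the price of updating as
$$\mathcal P_N(m)=\inf_T\ \sup_{\omega\in\Omega_\varepsilon}\frac{R(T,\omega)}{V^*(\omega)},$$
where the infimum is over $m$-bit updatable estimators.

Consider the following scalar game. Numbers $a_1,\ldots,a_K\in[\varepsilon,1]$ are revealed in order. A *rule* assigns masses $v_j=v_j(a_1,\ldots,a_j)\ge0$ that always sum to one. The value of the game is
$$\mathcal G(t,\varepsilon)=\inf_v\ \sup_a\ \Big(\sum_jt_ja_j\Big)\Big(\sum_j\frac{v_j^2}{t_ja_j}\Big).$$
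Every rule gives valid weights that are fixed on arrival:
$$w_j(x)=\frac{v_j(\pi_1(x),\ldots,\pi_j(x))}{t_j\pi_j(x)}.\tag{3}$$

**Theorem 3.** (a) Under C1 and C3, if $m/\log N\to\infty$ and $m/N\to0$, then $\mathcal P_N(m)\to\mathcal G(t,\varepsilon)$.

(b) For every $K$ and all proportions $t$,
$$\mathcal G(t,\varepsilon)\le\inf_{u>0}\Big\{\sqrt u+\frac{\sqrt\kappa}{\log(1+u)}\Big\}^2 .$$
For $K=\lceil\kappa\rceil$ equal batches, $\mathcal G(t,\varepsilon)\ge\kappa/(3+\log\kappa)^2$. Consequently,
$$\sup_{K,t}\mathcal G(t,\varepsilon)=(1+o(1))\frac{\kappa}{\log^2\kappa}\qquad\text{as }\varepsilon\to0 .$$

The proof is in Appendix A.4.

The rule behind the upper bound is explicit. Lay the batches along $[0,1]$ and let $a(s)=a_j$ on the $j$-th interval. Spend mass at the rate
$$v(s)=u\,a(s)+\frac1{(1-s+1/u)\log(1+u)}\tag{4}$$
until the total reaches one. The first term spends in proportion to the information received. The second guarantees that the total is reached in time. No restriction on the number of batches is needed.

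*Example 1.* For two equal batches,
$$\mathcal G=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$
Indeed, with $y=a_2/a_1$ the payoff is $v_1^2(1+y)+v_2^2(1+1/y)$. The choice $v_2/v_1=\sqrt\varepsilon/a_1$ bounds it by $1+v_1v_2(\sqrt\kappa+1/\sqrt\kappa-2)$, and $v_1v_2\le1/4$. For $a_1=\sqrt\varepsilon$, averaging over $a_2\in\{\varepsilon,1\}$ gives the matching lower bound. At $\varepsilon=0.01$ the unavoidable inflation is $3.025$, while the weights $1/\pi_j$ have worst-case inflation about $25.5$.

Finally, let the memory be a fixed fraction of the stream. For $\rho\in(0,1]$ define
$$\varphi=\max\{\sqrt\rho,\ (\rho\varepsilon)^{1/4},\ \varepsilon\},\qquad \ell=\log(2/\varphi).$$

**Theorem 4.** Assume C3, let every batch contain one record, and let $m=\lfloor\rho N\rfloor$ with $\rho$ fixed. There are absolute constants $c,C>0$ such that
$$\frac{c}{\varphi\,\ell^3}\ \le\ \liminf_{N\to\infty}\mathcal P_N(m)\ \le\ \limsup_{N\to\infty}\mathcal P_N(m)\ \le\ \frac{C\sqrt\ell}{\varphi}.$$

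The proof is in Appendix A.5. Up to logarithms, there are three regimes.

| Bits per record | Variance inflation |
|---|---|
| $\rho\le\varepsilon^3$ | $\varepsilon^{-1}$ |
| $\varepsilon^3\le\rho\le\varepsilon$ | $(\rho\varepsilon)^{-1/4}$ |
| $\varepsilon\le\rho\le1$ | $\rho^{-1/2}$ |

In the middle regime, the estimator retains records only near the end of the stream, and only at covariate values that are still poorly observed.

## 4 Conclusions and future works

When the propensity changes, the efficient weight of a record is unknown at the time the record is discarded. Theorems 2 and 3 give the exact asymptotic cost of this in two models, and Theorem 4 describes how the cost falls as more of the stream is kept.

Several questions remain. Our attaining estimators use known propensities, a known covariate law and a known horizon, and we have not proved attainability without these. The exact risk at $m\asymp p^{D+1}$ is open, as are the logarithmic factors in Theorem 4. It would also be useful to treat designs chosen from past responses.

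## Appendix A

Throughout, $|\cdot|$ is the Euclidean norm, $\mathrm{TV}$ is total variation distance, and information is measured in nats.

We use the van Trees inequality (Gill & Levit, 1995) in the following form. Suppose a smooth family indexed by $\theta\in[-\Theta,\Theta]$ has Fisher information at most $I$. Then every estimator of $b\theta$ has maximal mean squared error at least $b^2/(I+\pi^2/\Theta^2)$.

### A.1. Auxiliary lemmas

The first lemma adapts the entropy proof of Chang's lemma by Impagliazzo, Moore & Russell (2014).

**Lemma 5.** Let $F:\{-1,1\}^n\to\{0,1\}^m$, and let $F_v$ be its law when the inputs are independent with mean vector $v$. For every integer $r\ge1$ there is an orthogonal projection $\Pi$ of rank at most $r$, depending only on $F$ and $r$, such that
$$\mathrm{TV}(F_v,F_0)\le|\Pi v|+|v|_\infty|v|+e^{|v|^2}\sqrt{m/r}\qquad\text{whenever }|v|_\infty\le\tfrac12 .$$

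*Proof.* Let $G\sim N(0,I_n)$ and $M=F(\operatorname{sign}G)$. Take a maximal orthonormal family of vectors $e$ with $I(M;e^\top G)>m/r$. The variables $e^\top G$ are independent, so these informations sum to at most $H(M)\le m$. Hence the family has at most $r$ members. Let $\Pi$ project onto its span.

Put $c=\sqrt{\pi/2}$. The signs of $G+cv$ have means $v_i'$ with $|v'_i|\le|v_i|$ and $|v_i'-v_i|\le|v_i|^3$. By Pinsker's inequality, replacing $v$ by $v'$ costs at most $|v-v'|\le|v|_\infty|v|$ in total variation.

Next replace the Gaussian shift $cv$ by $c(v-\Pi v)$, at a cost of at most $|\Pi v|$. If this shift is zero we are done. Otherwise write it as $se$ with $|e|=1$, and put $Z=e^\top G$. Maximality gives $I(M;Z)\le m/r$.

With $\Lambda=e^{sZ-s^2/2}$, the remaining distance is $\frac12E|E(\Lambda\mid M)-E\Lambda|$. For any laws $P,P'$, Cauchy–Schwarz and the Hellinger bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give
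$$|E_P\Lambda-E_{P'}\Lambda|^2\le2\,\mathrm{KL}(P\|P')\,(E_P\Lambda^2+E_{P'}\Lambda^2).$$
Apply this to the conditional and unconditional laws of $Z$, and average over $M$. The remaining distance is at most $e^{s^2/2}\sqrt{I(M;Z)}$, and $s^2\le2|v|^2$. ∎

In our application $\Pi$ depends on the sample. The next lemma replaces it by a nonrandom space of functions. For a function $f$, write $\vec f=(\delta_if(X_i)/\sqrt N)_{i\in\boldsymbol d_j}$, so that $E|\vec f|^2\le\|f\|_j^2$.

**Lemma 6.** Let $\Pi$ be a random orthogonal projection on $\mathbb R^{n_j}$ of rank at most $r$, arbitrarily dependent on the sample. Let $\gamma\in(0,1)$ and $L=\lceil8r/\gamma^2\rceil$, and suppose $L\le\gamma N$. There is a nonrandom space $\mathcal S$ of dimension at most $L$ such that every $h$ with $|h|\le1$ has some $g\in\mathcal S$ with
$$\|g\|_j\le\|P_{\mathcal S}h\|_j,\qquad\|h-g\|_j\le1,\qquad\sup g^2\le L/\gamma,\qquad E|\Pi(\vec h-\vec g)|^2\le4\gamma .$$

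*Proof.* We construct functions $e_1,e_2,\ldots$ of norm at most one. Suppose $k<L$ of them have been chosen. Put
$$s_k=\sum_{a\le k}e_a^2,\qquad A=\{s_k\le L/\gamma\},\qquad\mathcal S=\operatorname{span}\{1_Ae_a:a\le k\}.$$
Markov's inequality gives $\|1_{A^c}\|_j^2\le\gamma$.

Given $h$, let $c\in\mathbb R^k$ minimize
$$\Big\|1_A\Big(h-\sum_ac_ae_a\Big)\Big\|_j^2+|c|^2 .$$
Set $g=1_A\sum_ac_ae_a$ and $e=1_Ah-g$. Comparison with $c=0$, and the normal equations, give
$$\|e\|_j^2+|c|^2\le\|1_Ah\|_j^2\le1,\qquad\langle e,e_a\rangle_j=c_a.\tag{5}$$
It follows that $\sup g^2\le L/\gamma$ and $\|h-g\|_j\le\|h\|_j\le1$. Also $\langle h,g\rangle_j=\|g\|_j^2+|c|^2$, so $\|g\|_j\le\|P_{\mathcal S}h\|_j$.

If $E|\Pi\vec e|^2\le\gamma$ for every $h$, we are done, because $h-g=e+1_{A^c}h$. Otherwise let $e_{k+1}=e$ for an offending $h$, and continue.

Suppose the construction produces $L$ functions. Each new function vanishes off the current set $A$ and is bounded by $1+\sqrt{L/\gamma}$. Hence $s_L\le5L/\gamma$ everywhere. By (5), $\sum_{a,b}\langle e_a,e_b\rangle_j^2\le3L$. For $W=\sum_a\vec e_a\vec e_a^{\,\top}$, independence of the records gives
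$$E\|W\|_F^2\le\sum_{a,b}\langle e_a,e_b\rangle_j^2+\frac{\|s_L\|_j^2}{N}\le3L+\frac{5L^2}{\gamma N}\le8L .$$
Therefore $\gamma L<E\operatorname{tr}(\Pi W)\le\sqrt{8rL}$, which contradicts the choice of $L$. ∎

**Lemma 7.** On any covariate space, let $\mathcal H_j$ be closed subspaces of $L^2(\pi_jQ)$ that contain some valid system of weights. Then
$$\min\{V(w):w\text{ valid},\ w_j\in\mathcal H_j\}=\sup_{h\text{ bounded}}\Big\{2Eh-\sum_jt_j\|P_{\mathcal H_j}h\|_j^2\Big\}.$$

*Proof.* Give $\bigoplus_j\mathcal H_j$ the squared norm $V(\cdot)$, and put $\mathcal Ah=(P_{\mathcal H_j}h)_j$. An element $w$ is valid exactly when $Eh=\langle w,\mathcal Ah\rangle$ for all bounded $h$. So the supremum $V'$ is at most $V(w)$ for every valid $w$.

Rescaling $h$ gives $|Eh|\le\sqrt{V'}\,\|\mathcal Ah\|$. The Riesz theorem on the closure of the range of $\mathcal A$ then provides a valid $w$ with $V(w)\le V'$. ∎

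We also use one elementary inequality. Let $\mathcal S$ be a fixed subspace of a Hilbert space, and let $f,f'$ be independent copies of a random element. Then
$$E\|P_{\mathcal S}f\|^2=\operatorname{tr}\{P_{\mathcal S}E(f\otimes f)\}\le\{\dim\mathcal S\cdot E\langle f,f'\rangle^2\}^{1/2}.\tag{6}$$

### A.2. Proof of Theorem 1

Take $Y\in\{-1,1\}$, and call the law with fair responses the null law.

*The subspaces.* Fix $j<K$. Generate each response in batch $j$ by letting a fair coin select one of two independent signs $Y_i'$ and $Y_i''$. Let $\mathcal W_j$ consist of the earlier batches, all random seeds, and the variables $X_i,\delta_i,\delta_iY_i'$ and selection coins of batch $j$.

Given $\mathcal W_j$, the state $M_j$ is a function $F$ of the signs $Y_i''$. Lemma 5 supplies a projection $\Pi$. It is measurable because there are only finitely many possible $F$. Apply Lemma 6 with all signs fair to obtain $\mathcal S_j$. This construction involves only $\pi_1,\ldots,\pi_j$. The constants $r$ and $\gamma$ are chosen below.

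Given $h$, let $g_j$ be $B$ times the function that Lemma 6 assigns to $h/B$. Put $g_K=h$.

*Replacing $h$ by $g_j$.* Let $|\theta|\le\Theta$ and $s=\Theta B$. For $0\le j<K$, let $\mathbb P_\theta^{j}$ be the law in which responses have conditional mean $\theta g_l/\sqrt N$ in each batch $l\le j$, and $\theta h/\sqrt N$ in later batches. Thus $\mathbb P_\theta^0$ belongs to the model, with $\sqrt N\psi=\theta Eh$. All sign means used below are bounded by
$$\zeta=4s\sqrt{L/(\gamma N)},$$
which will be small.

To compare $\mathbb P_\theta^{j-1}$ and $\mathbb P_\theta^j$, give $Y_i'$ the mean $2\theta g_j(X_i)/\sqrt N$ under both. Give the signs $Y''_i$ the mean vector $v=2\theta(\vec h-\vec g_j)$ under the first law and mean zero under the second.

The law of $\mathcal W_j$ is the same in both cases. Its density with respect to the null law has second moment at most
$$\prod_{l\le j}\big(1+4\theta^2\|g_l\|_l^2/N\big)^{n_l}\le e^{4s^2}.$$
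Later batches also have the same law in both cases. By Cauchy–Schwarz, the two laws of $T$ are therefore within total variation distance
$$e^{2s^2}\{E_0\mathrm{TV}(F_v,F_0)\}^{1/2},$$
where $E_0$ is null expectation. For any $a>0$, split according to whether $|v|>a$. Markov's inequality and Lemmas 5 and 6 give
$$E_0\mathrm{TV}(F_v,F_0)\le\frac{4s^2}{a^2}+4s\sqrt\gamma+a\zeta+e^{a^2}\sqrt{m/r}.$$

Given $\Theta$ and $\eta'>0$, choose in order $a$ large, $\gamma$ small, the integer $r/m$ large, and $C$ large. Then $L\le Cm$, and $m\le N/C$ makes $\zeta$ as small as we wish. Summing over $j$, the laws of $T$ under $\mathbb P_\theta^0$ and $\mathbb P_\theta^{K-1}$ are within $\eta'$, uniformly in $\theta$, $h$ and $\omega$.

*The information inequality.* Clip $\sqrt NT$ to $[-s,s]$. This does not increase its loss for $\theta Eh$, and it bounds that loss by $4s^2$. The full data under $\mathbb P_\theta^{K-1}$ have Fisher information at most
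$$I=(1-\zeta^2)^{-1}\sum_jt_j\|g_j\|_j^2 .$$
The van Trees inequality and $x^2/y\ge2x-y$ now give
$$R(T,\omega)\ge\frac{(Eh)^2}{I+\pi^2/\Theta^2}-4s^2\eta'\ \ge\ 2Eh-I-\frac{\pi^2}{\Theta^2}-4s^2\eta' .$$
For $j<K$ we have $\|g_j\|_j\le\|P_{\mathcal S_j}h\|_j\le B$. Taking $\Theta$ large, and then $\eta'$ and $\zeta$ small, proves (2). ∎

### A.3. Proof of Theorem 2

Let $\mathrm{He}_a$ denote the orthonormal Hermite polynomials, indexed by multi-indices $a$ of total degree $|a|$. The weights $1/\pi_j$ are valid and belong to $\mathcal H_{j,D}$, so Lemma 7 applies.

(a) Choose a bounded function $h(\xi)$ within $\eta$ of the supremum in Lemma 7. Take $K$ disjoint blocks of $\lfloor p/K\rfloor$ coordinates. Let $u_k$ be a normalized vector of independent fair signs on block $k$, independently over $k$. The Cholesky factor of $\Gamma$ turns these vectors into a finitely supported random design in $\Omega$.

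For $j<K$, write
$$f_j=h-P_{\mathcal H_{j,D}}h=\sum_{|a|>D}h_{j,a}(\xi_{\le j})\,\mathrm{He}_a(\xi_{>j}),$$
regarded as a function of $X$. Condition on $u_1,\ldots,u_j$, which fixes the space $\mathcal S_j$ of Theorem 1. Let $f_j'$ come from an independent continuation $(u'_k)_{k>j}$, and put $\varrho_k=u_k^\top u_k'$. Then
$$|\langle f_j,f_j'\rangle_j|=\Big|\sum_{|a|>D}\|h_{j,a}\|_j^2\prod_{k>j}\varrho_k^{a_k}\Big|\le\|h\|_\infty^2\max_{k>j}|\varrho_k|^{D+1}.$$
Each $\varrho_k$ is an average of $\lfloor p/K\rfloor$ independent signs, so $E\langle f_j,f_j'\rangle_j^2=O(p^{-D-1})$. By (6),
$$E\|P_{\mathcal S_j}f_j\|_j^2=O\big(\sqrt{m/p^{D+1}}\big)\to0 .$$
Now use $\|P_{\mathcal S_j}h\|_j\le\|P_{\mathcal H_{j,D}}h\|_j+\|P_{\mathcal S_j}f_j\|_j$ and average (2) over the design. This gives $\liminf\sup_\omega R\ge V_D-2\eta$, and $\eta$ is arbitrary.

(b) Write the optimal weights as $w_j=\sum_{|a|\le D}c_{j,a}(\xi_{\le j})\mathrm{He}_a(\xi_{>j})$. At batch $j<K$, let $Z\in\mathbb R^{p-j}$ be the coordinates of $X$ in an orthonormal basis of $\{u_1,\ldots,u_j\}^\perp$. Store
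$$S_{j,a,b}=\frac1N\sum_{i\in\boldsymbol d_j}\delta_iY_i\,c_{j,a}(\xi_{i,\le j})\,\mathrm{He}_b(Z_i),\qquad|a|,|b|\le D .$$
There are $O(p^D)$ such sums. Their second moments are uniformly bounded, because $Z$ is independent of $\xi_{\le j}$.

Once the design is complete, each $\mathrm{He}_a(\xi_{>j})$ is a known linear combination of the $\mathrm{He}_b(Z)$, with a coefficient vector of unit length. The stored sums and the last batch therefore determine $T_w$.

Truncate each sum to $[-N^2,N^2]$, round it to a multiple of $N^{-2}$, and clip the final estimate to $[-1,1]$. Truncation occurs with probability $O(p^DN^{-4})$. Rounding changes the estimate by $O(p^{D/2}N^{-2})$. Both affect the risk by $o(1)$, and each sum uses $O(\log N)$ bits.

(c) The spaces $\mathcal H_{j,D}$ increase with $D$, so $V_D$ is nonincreasing. The measure $\pi_K^{-1}\,dN(0,I_K)$ has all exponential moments, so polynomials are dense in its $L^2$ space. That space contains $1/\bar\pi$. Use an approximating polynomial for every $w_j$ with $j<K$, and determine $w_K$ by validity. Then (1) shows that $V_D\to V^*$.

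For the lower bound, (1) gives $V_D-V^*\ge t_{K-1}\|w_{K-1}-1/\bar\pi\|_{K-1}^2$ for the optimal $w$. Condition on $\xi_{<K}$ with $|\xi_{<K}|\le1$. Put $A=\sum_{j<K}t_j\pi_j$ and $\sigma(y)=1/(1+e^{-y})$. Direct calculation gives
$$\frac1{\bar\pi}=\frac1A-\frac{t_K}{A(A+t_K)}\,\sigma(b+\lambda\xi_K),$$
where $b$ stays in a bounded set. On this region $\pi_{K-1}$ and the coefficient of $\sigma$ are bounded away from zero. It therefore suffices to bound from below the Gaussian $L^2$ distance $\Delta$ between $\sigma(b+\lambda\,\cdot)$ and the polynomials of degree at most $D$.

Let $J(s)=E[\sigma(b+\lambda Z)e^{isZ}]$ with $Z\sim N(0,1)$. Move the contour to $\operatorname{Im}z=2\pi/\lambda$, where $|\sigma(b+\lambda z)|\le1$. It crosses one simple pole, at $(-b+i\pi)/\lambda$, and the integral over the new line is $O(e^{-2\pi s/\lambda})$. Hence $|J(s)|\ge c_1e^{-\pi s/\lambda}$ for all large $s$, uniformly over bounded $b$.

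The Hermite coefficients of $e^{isZ}$ have squared moduli $e^{-s^2}s^{2k}/k!$. For $s\ge2\sqrt D$, Cauchy–Schwarz thus gives
$$|J(s)|\le\Delta+P\{\mathrm{Poisson}(s^2)\le D\}^{1/2}\le\Delta+(2^De^{-s^2/2})^{1/2}\le\Delta+e^{-s^2/8}.$$
Take $s=s_0+2\sqrt D$ with $s_0$ a large constant. Then $\Delta\ge c_2e^{-2\pi\sqrt D/\lambda}$, and squaring finishes the proof. ∎

### A.4. Proof of Theorem 3

Write $\bar a=\sum_jt_ja_j$ and $\operatorname{cost}(v,a)=\sum_jv_j^2/(t_ja_j)$.

(a) A rule with payoff at most $G$ gives weights (3) with $V(w)\le GV^*(\omega)$ for every design. The running sum $T_w$ is bounded by $N/\varepsilon$. Rounding it to a multiple of $N^{-3}$ after each batch uses $O(\log N)$ bits and changes it by at most $N^{-2}$. Thus $\limsup\mathcal P_N(m)\le\mathcal G$.

For the converse, the rules form a compact convex set in the topology of pointwise convergence. The payoff is continuous and convex in the rule, and linear in finitely supported mixtures of paths $a$. The minimax theorem of Fan (1953) therefore allows the minimum over rules and the supremum over such mixtures to be exchanged. Reweighting a mixture in proportion to $\bar a$ gives
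$$\mathcal G=\sup_\nu\frac{\min_vE_\nu\operatorname{cost}(v,a)}{E_\nu(1/\bar a)},\tag{7}$$
where $\nu$ ranges over finitely supported laws of $a$.

Allowing signed masses does not reduce the numerator, since one can take absolute values and stop when the total reaches one. Apply Lemma 7 on the space of paths, with $\mathcal H_j$ the functions of $a_{\le j}$. This yields
$$\min_vE_\nu\operatorname{cost}(v,a)=\sup_{h_0}\Big\{2E_\nu h_0-\sum_jt_jE_\nu\big[a_j\{E_\nu(h_0\mid a_{\le j})\}^2\big]\Big\}.\tag{8}$$

Fix $\nu$ and $h_0$. Give each covariate value $x$ an independent path $a(x)\sim\nu$, and set $\pi_j(x)=a_j(x)$ and $h(x)=h_0(a(x))$. Put
$$g_j(x)=E_\nu\{h_0\mid a_{\le j}=a_{\le j}(x)\},\qquad f_j=h-g_j .$$
Given $\pi_1,\ldots,\pi_j$, the $N$ values of $f_j$ are bounded, centered and independent. For an independent continuation, $E\langle f_j,f_j'\rangle_j^2=O(1/N)$. By (6), $E\|P_{\mathcal S_j}f_j\|_j^2=O(\sqrt{m/N})$, and so
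$$E\|P_{\mathcal S_j}h\|_j^2\le E\|g_j\|_j^2+o(1).$$

Averaging (2) shows that $ER(T,\omega)$ is at least the expression in braces in (8), minus $\eta+o(1)$. Also $EV^*(\omega)=E_\nu(1/\bar a)$. A supremum of ratios is at least the ratio of averages, so (7) gives $\liminf\mathcal P_N(m)\ge\mathcal G$.

(b) The second term of (4) integrates to one over $[0,1]$, so the rule stops at some time $s^*\le1$. Let $v_j$ be the mass spent in interval $j$. It depends only on $a_1,\ldots,a_j$. Since $u\int_0^{s^*}a\le1$,
$$\bar a\le\min\{1,\ 1-s^*+1/u\}.$$
Cauchy–Schwarz and the triangle inequality give
$$\operatorname{cost}(v,a)^{1/2}\le\Big(\int_0^{s^*}\frac{v(s)^2}{a(s)}\,ds\Big)^{1/2}\le\sqrt u+\frac{\sqrt\kappa}{\log(1+u)\sqrt{1-s^*+1/u}} .$$
Multiplying by $\sqrt{\bar a}$ proves the upper bound.

For the lower bound, let $S$ be uniform on $\{0,\ldots,K\}$. Put $a_j=\varepsilon$ for $j\le S$ and $a_j=1$ for $j>S$. Let $H_K=\sum_{k\le K}1/k$. With $h_0=\theta1\{S=K\}$, the expression in braces in (8) equals
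$$\frac{2\theta}{K+1}-\frac{\theta^2\varepsilon H_K}{K(K+1)} .$$
Its maximum over $\theta$ is $\kappa K/\{(K+1)H_K\}$. Since $K\ge\kappa$,
$$E(1/\bar a)\le\frac{\kappa+KH_K}{K+1}\le\frac{K(1+H_K)}{K+1}.$$
Hence $\mathcal G\ge\kappa/\{H_K(1+H_K)\}\ge\kappa/(3+\log\kappa)^2$. Taking $u=\kappa/\log^4\kappa$ in the upper bound gives the last claim. ∎

### A.5. Proof of Theorem 4

**Upper bound.** If $\rho\le\varepsilon^3$, the weights $1/\pi_i$ give a ratio of at most $\kappa=1/\varphi$. Assume $\rho>\varepsilon^3$, and put $\rho'=c_0\rho/\log(2/\rho)$ for a small absolute constant $c_0$. Let $\varphi'$ be $\varphi$ with $\rho'$ in place of $\rho$. Since $\varphi\le\rho^{1/3}$, we have $\varphi'\ge\varphi\sqrt{\rho'/\rho}\ge c\varphi/\sqrt\ell$. It suffices to attain the ratio $6/\varphi'$. For $\rho'\le\varepsilon^3$, the weights $1/\pi_i$ again do so.

Otherwise let $A_i=N^{-1}\sum_{l\le i}\pi_l$. For a threshold $\tau$, put
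$$w_i=\frac{N\{\min(A_i,\tau)-\min(A_{i-1},\tau)\}}{\tau\pi_i}\in[0,1/\tau].$$
Retain an observed record with probability $b_i(X_i)/\pi_i(X_i)$, where $b_i\le\pi_i$ is specified below. Replace its response by a random sign $\tilde Y_i$ with mean $Y_i$. With $\bar b=N^{-1}\sum_ib_i$, define
$$T=\frac1N\sum_i\delta_iw_i(X_i)Y_i+\frac1N\sum_{i\text{ retained}}\tilde Y_i\,\frac{\{1-\bar\pi(X_i)/\tau\}_+}{\bar b(X_i)} .$$
If $\bar b>0$ on $\{\bar\pi<\tau\}$, then $T$ is unbiased and
$$R(T,\omega)\le\frac2\tau+2E\Big[\frac{1\{\bar\pi<\tau\}}{\bar b}\Big].\tag{9}$$

*Case $\rho'\ge\varepsilon$.* Take $\tau=\sqrt{\rho'}=\varphi'$ and $b_i=\tau\pi_i1\{A_{i-1}<\tau\}$. Then $E\bar b\le\tau(\tau+1/N)$, and $\bar b=\tau\bar\pi$ on $\{\bar\pi<\tau\}$. As $V^*\ge1$, the right side of (9) is at most $4V^*/\varphi'$.

*Case $\varepsilon^3<\rho'<\varepsilon$.* Let $r=\lceil N\sqrt{\rho'/\varepsilon}\rceil/N$, so that $r\ge\varphi'$ and $\varepsilon r\ge\varphi'^2$. At time $i_0=N(1-r)$ compute
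$$U=E\{1/(A_{i_0}+r)\}\in[1,V^*].$$
Let $\tau$ be the largest power of two not exceeding $\varphi'/U$. Since $U\le\kappa$, the number of possible values of $\tau$ does not depend on $N$. We keep the first sum in $T$ for each of them.

Put $F=\{A_{i_0}<\tau\}$. Set $b_i=(\varepsilon/U)1_F$ for $i>i_0$ and $b_i=0$ earlier. Markov's inequality gives $Q(F)\le(\tau+r)U\le2rU$, so $E\bar b\le2\varepsilon r^2$. The set $\{\bar\pi<\tau\}$ lies in $F$ and has probability at most $\tau V^*$. On it, $\bar b\ge\varphi'^2/U$. Thus the right side of (9) is at most $4U/\varphi'+2V^*/\varphi'\le6V^*/\varphi'$.

*Memory.* In both cases $E\bar b\le3\rho'$ for large $N$. Output zero if more than $4\rho'N$ records are retained, an event of exponentially small probability. Otherwise it suffices to store the sum of the retained signs at each covariate value. This is an integer vector with $\ell_1$ norm at most $4\rho'N$, and it takes $O(\rho'N\log(2/\rho'))$ bits. For small $c_0$ this is at most $\rho N/2$. The rounded running sums take another $O(\log N)$ bits.

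**Lower bound.** We may assume $\rho\ge\varepsilon^3$, since increasing $\rho$ to $\varepsilon^3$ leaves $\varphi$ unchanged. Let $J\ge0$ be the largest integer with $2^J\le\max\{1,\sqrt{\varepsilon/\rho}\}$. Then
$$\varphi2^J\le1,\qquad\rho2^J\le\varphi^2,\qquad\varepsilon2^{-J}\le2\varphi^2,\qquad J+1\le C\ell .\tag{10}$$

*The designs.* Split the stream into blocks $0,\ldots,J+1$. Block $k\le J$ has proportion $2^{-k-1}$, and the last block has proportion $2^{-J-1}$. Rounding the block sizes has no asymptotic effect. We use the memory constraint only between blocks.

Draw nested sets $F_0\supseteq\cdots\supseteq F_{J+1}$, independently across covariate values, with $P(x\in F_k)=2^{-k}$ for $k\le J$ and $P(x\in F_{J+1})=\varphi$. The propensity is $\varphi$ in block $0$. In block $k\ge1$ it is $\varepsilon$ on $F_k$ and $1$ elsewhere.

For $1\le k\le J$ we have $\bar\pi\ge2^{-k}$ on $F_{k-1}\setminus F_k$. Also $\bar\pi\ge2^{-J-1}$ on $F_J\setminus F_{J+1}$, and $\bar\pi\ge\varphi/2$ on $F_{J+1}$. Hence
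$$EV^*(\omega)\le J+4+o(1).\tag{11}$$

Compare fair responses with signs of mean $\theta1_{F_{J+1}}$, where $\theta$ will be of order $N^{-1/2}$. Starting from the alternative, change the blocks to fair responses in chronological order. We bound the effect of each change on the law of $T$, averaged over the design.

*A block $k\le J$.* Condition on $F_0,\ldots,F_k$, the earlier data (now fair), the random seeds, and the pairs $(X_i,\delta_i)$ in block $k$. For $x\in F_k$, the indicators $Z_x=1\{x\in F_{J+1}\}$ are independent Bernoulli variables with mean $q=\varphi2^k$. Let $\mathcal D_x$ be the $n_x$ observed signs at $x$, and let $M$ be the state after the block.

Put $n_*=\lceil3\log_2(2/\varphi)\rceil$. First make the signs fair at every $x$ with $n_x>n_*$. Since $P(n_x=l)\le1/l!$, Pinsker's inequality bounds the expected cost by $C\theta\sqrt{N2^{-n_*}}\le C\theta\sqrt{N\varphi^3}$.

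At each remaining $x\in F_k$, the likelihood ratio $\Lambda=\prod_i(1+\theta Y_i)$ satisfies $|\Lambda-1|\le2n_*\theta\le1/2$ for large $N$. Therefore
$$|P(Z_x=1\mid\mathcal D_x)-q|=\frac{q(1-q)|\Lambda-1|}{1+q(\Lambda-1)}\le4q(1-q)n_*\theta .$$
Let $W$ be conditionally independent of $Z_x$ given $\mathcal D_x$. Then $|P(Z_x=1\mid W)-q|$ is at most $8q(1-q)n_*\theta$ times the total variation distance between the conditional and unconditional laws of $\mathcal D_x$. Bounding KL divergence by $\chi^2$ divergence and using Pinsker's inequality gives
$$I(Z_x;W)\le\chi\,I(\mathcal D_x;W),\qquad\chi=32qn_*^2\theta^2 .$$
The standard tensorization argument for such inequalities, using independence across $x$, yields
$$I(Z;M)=\sum_xI(Z_x;M,Z_{<x})\le\chi\sum_xI(\mathcal D_x;M,Z_{<x})\le\chi\sum_xI(\mathcal D_x;M,\mathcal D_{<x})\le\chi m .$$
On average, the law of $M$ given $Z$ is thus within total variation distance $\sqrt{\chi m}$ of its mixture over $Z$.

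The mixture law of the signs has KL divergence from the fair law at most
$$\sum_xq^2\{(1+\theta^2)^{n_x}-1\}\le2q^2\theta^2\sum_{x\in F_k}n_x .$$
The expectation of $\sum_{x\in F_k}n_x$ is at most $N\varphi$ for $k=0$, and at most $N\varepsilon4^{-k}$ for $k\ge1$. Since $\varepsilon\le\varphi$, the total expected cost for block $k$ is at most
$$C\theta\sqrt N\Big(\varphi^{3/2}+n_*\sqrt{\varphi\rho2^k}\Big).$$

*The last block.* Even if all its data are kept, the expected cost is at most $C\theta\sqrt{N\varepsilon2^{-J}\varphi}$.

By (10), these costs sum to at most $C_1\ell\,\theta\sqrt{N\varphi^3}$. Choose $\theta$ to make this equal to $1/4$. Let $\mathrm{TV}_\omega$ be the distance between the laws of $T$ under the two response distributions. Le Cam's two-point bound gives
$$R(T,\omega)\ge\tfrac18N\theta^2Q(F_{J+1})^2(1-\mathrm{TV}_\omega).$$
We have $E\,\mathrm{TV}_\omega\le1/4$, and $Q(F_{J+1})\to\varphi$ in probability. Thus $ER(T,\omega)\ge c/(\varphi\ell^2)$ for large $N$. Dividing by (11) completes the proof. ∎
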